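# Nondominated Fronts without a Common Direction: When Are They Homeomorphic to Pareto Fronts?

Claude

*Autonomous unpublished manuscript*

**Abstract** If the cones of a variable domination structure on $\mathbb R^n$ share a nonzero vector, then every compact set of nondominated points embeds in $\mathbb R^{n-1}$. Equivalently, it is homeomorphic to a Pareto front with $n$ objectives. We ask whether this remains true when the intersection of the cones is $\{0\}$. We consider lower semicontinuous pointed structures of nontrivial closed convex cones, and compact fronts homeomorphic to a polyhedron of dimension $m\le n-1$. We prove that all such fronts embed in $\mathbb R^{n-1}$ if and only if $n\le3$ or $2n\ge3m+5$. In every other case we construct a semialgebraic counterexample, with solid cones depending polynomially on the point and an acyclic domination relation. For $n\le3$ and solid cones, the positive answer holds for all compact fronts.

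**Keywords** Vector optimization · Domination structures · Nondominated points · Pareto fronts · Embeddings of polyhedra

**Mathematics Subject Classification** 90C29 · 57Q35 · 55M20

## 1 Introduction

This paper concerns the shape of the set of nondominated points in vector optimization with a variable domination structure, a setting that goes back to Yu [1]; see also [2].

Bao, Huerga, Jiménez and Novo [3] divide the subject into two cases. In case 1 the domination sets have a nonzero common element, and in case 2 their intersection may be $\{0\}$. For cones, case 1 has an immediate geometric consequence. Projection along the common direction is injective on the nondominated set, so a compact front in $\mathbb R^n$ can be charted by $n-1$ real parameters. It is natural to ask:

*Does case 2 produce fronts of a new shape, or is every front still homeomorphic to a Pareto front with the same number of objectives?*

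To our knowledge, this question has not been considered. The closest results are the following.

- In [4], Luc studied contractibility and connectedness of efficient sets for a fixed cone. In [5], Hamada described how the Pareto fronts of subproblems fit together.
- In [3], scalar characterizations and necessary conditions were obtained in both cases, under a pointedness assumption on the structure. The topology of the nondominated set was not examined.
- In [6], Weber gave a criterion for an $m$-dimensional polyhedron to embed in $\mathbb R^N$ when $2N\ge3m+3$. Polyhedra showing that it fails outside this range were found in [7–10].

The fronts in [4,5] come from a single cone, and the polyhedra in [7–10] carry no domination structure. A front in case 2 must lie in $\mathbb R^n$ in such a way that a continuous field of straight rays leaves it and never returns.

We answer the question for polyhedra in all dimensions, assuming that the structure is lower semicontinuous, pointed in the sense of [3], and takes nontrivial closed convex pointed cones as values. New shapes of dimension $m\le n-1$ occur exactly when $n\ge4$ and $2n<3m+5$. Thus none occur with two or three objectives. With four objectives, there is a front that is a compact 3-manifold with boundary and does not embed in $\mathbb R^3$.

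Section 2 fixes the terminology and states the topological results that we use. Section 3 proves the embedding theorems. Section 4 gives a method for building fronts from two sheets and derives the counterexamples from it.

## 2 Preliminaries

Throughout, $n\ge2$, and $S^{n-1}$ is the Euclidean unit sphere of $\mathbb R^n$. A cone is *solid* if its interior is nonempty. A *polyhedron* is a space homeomorphic to a finite simplicial complex; every compact semialgebraic set is one. An *embedding* is a homeomorphism onto a subset. We write PL for piecewise linear.

### 2.1 Nondominated Fronts

Let $\mathcal D:\mathbb R^n\rightrightarrows\mathbb R^n$ be a cone-valued domination structure and $A\subseteq\mathbb R^n$. As in [3], put
$$\mathcal D(A):=\bigcup_{a\in A}\mathcal D(a),\qquad \mathcal D_A:=\bigcap_{a\in A}\mathcal D(a).$$
The structure is *pointed at $\bar a\in A$ over $A$* if $\mathcal D(A)\cap(-\mathcal D(\bar a))=\{0\}$. A point $b\in A$ is *strictly nondominated* in $A$ if $b\notin a+\mathcal D(a)$ for all $a\in A\setminus\{b\}$. When $\mathcal D$ is pointed at $b$ over $A$, this coincides with being nondominated [3, Proposition 2.1].

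**Definition 2.1 (fronts).** A nonempty compact set $A\subset\mathbb R^n$ is a *front* with respect to (w.r.t.) $\mathcal D$ if
$$b-a\notin\mathcal D(a)\quad\text{for all distinct }a,b\in A.$$
It is a *Pareto front* if this holds for $\mathcal D\equiv\mathbb R^n_+$.

Every nonempty compact set of strictly nondominated points of any set is a front. A front w.r.t. nonzero cones has empty interior, so its dimension is at most $n-1$.

**Proposition 2.1 (fronts, case 1).** *If $A$ is a front and $\mathcal D_A\ne\{0\}$, then $A$ embeds in $\mathbb R^{n-1}$. A nonempty compact space is homeomorphic to a Pareto front in $\mathbb R^n$ if and only if it embeds in $\mathbb R^{n-1}$.*

*Proof* For $k\in\mathcal D_A\setminus\{0\}$, no two points of $A$ differ by a multiple of $k$. So the orthogonal projection onto $k^\perp$ is injective on $A$. Conversely, every nonempty compact subset of the hyperplane $\{y:\sum y_i=0\}$ is a Pareto front. □

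### 2.2 Tools from Embedding Theory

The *deleted product* of a space $A$ is $\widetilde A:=\{(a,b)\in A\times A:a\ne b\}$. A map $g:\widetilde A\to S^q$ is *equivariant* if $g(b,a)=-g(a,b)$. For a triangulated polyhedron, $\widetilde A$ deformation retracts equivariantly onto the union of the products of disjoint simplices.

**Lemma 2.1 ([6]).** *Let $A$ be an $m$-dimensional polyhedron and $2N\ge3m+3$. If there is a continuous equivariant map $\widetilde A\to S^{N-1}$, then $A$ embeds in $\mathbb R^N$.*

Let $U_n\subset\mathbb R^{n-1}\times\mathbb R$ be the union of the unit disc of $\mathbb R^{n-1}\times\{0\}$ and the segment $\{0\}\times[0,1]$. The next lemma is elementary for $n=2$.

**Lemma 2.2 ([11]).** *Let $n\in\{2,3\}$. A polyhedron that does not embed in $\mathbb R^{n-1}$ contains a copy of $S^{n-1}$, a copy of $U_n$, or, when $n=3$, a copy of one of the graphs $K_5$ and $K_{3,3}$.*

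A *trefoil exterior* is a PL copy of the closed complement in $S^3$ of a regular neighborhood of the trefoil knot.

**Lemma 2.3 (three-dimensional facts).**

(i) (Alexander; see [12]) *A PL 2-sphere in $S^3$ bounds a ball on each side, and a PL torus bounds a solid torus on at least one side. In particular, the closed complement of any trefoil exterior in $S^3$ is a solid torus.*

(ii) (Schubert; see [13, Proposition 2.1]) *Finitely many pairwise disjoint trefoil exteriors in $S^3$ lie in pairwise disjoint PL balls.*

(iii) (Casler [14]) *A compact connected PL 3-manifold $M$ with nonempty boundary contains a 2-dimensional subpolyhedron, a special spine, whose regular neighborhood under any PL embedding in $\mathbb R^3$ is PL homeomorphic to $M$.*

(iv) (Bing [15]) *A 2-dimensional polyhedron that embeds in $\mathbb R^3$ also PL embeds in $\mathbb R^3$.*

For integers $1\le l<r$, put $\tau:=\{0,\dots,l+1\}$ and $\sigma:=\{l+2,\dots,r+l+3\}$. Let $F$ be the simplicial complex on $\tau\cup\sigma$ whose faces are

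- the sets of at most $r+1$ vertices that do not contain $0$, and
- the sets of at most $l+2$ vertices that contain $0$, except $\tau$.

Then $F$ is an $r$-dimensional subcomplex of the sphere $\partial\sigma*\partial\tau$. It contains the disjoint spheres $\Sigma:=\partial\sigma\cong S^r$ and $\Lambda:=\partial\tau\cong S^l$. The sphere $\Lambda$ bounds a disc in $F$, namely its cone from a vertex of $\sigma$.

**Lemma 2.4 ([7, Lemma 1.4]; see [16, Lemma 1.3]).** *Under every PL map $F\to\mathbb R^{r+l+1}$ that sends disjoint faces to disjoint sets, the images of $\Sigma$ and $\Lambda$ have odd linking number.*

By PL approximation, the same holds under every embedding.

## 3 Embedding Theorems for Nondominated Fronts

**The standing assumptions for fronts.** $A\subset\mathbb R^n$ is a front w.r.t. $\mathcal D$. The restriction of $\mathcal D$ to $A$ is lower semicontinuous, and its values are closed, convex, pointed cones different from $\{0\}$. The structure is pointed at some $\bar a\in A$ over $A$.

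Define $G:\widetilde A\to S^{n-1}$ by $G(a,b):=(b-a)/\|b-a\|$. An *escape field* of a compact set $A$ is a continuous, nonsurjective map $k:A\to S^{n-1}$ such that $G(a,b)\ne k(a)$ on $\widetilde A$. It takes the place of the common direction.

**Proposition 3.1 (escape fields).**

(i) *Under the standing assumptions, $A$ has an escape field.*

(ii) *If $A$ has an escape field, then $G$ is homotopic to a constant $e\in S^{n-1}$. Moreover, there are paths $\gamma_{a,b}:[-1,1]\to S^{n-1}$ from $-e$ to $e$, depending continuously on $(a,b)\in\widetilde A$, such that*
$$\gamma_{b,a}(s)=-\gamma_{a,b}(-s).\tag{1}$$

*Proof* (i) By Michael's theorem [17], each point of $A$ admits a continuous selection of $\mathcal D$ on $A$ that is nonzero at that point. By compactness, finitely many such selections have no common zero. Their sum never vanishes, because the cones are convex and pointed. Let $k$ be the normalized sum. Then $G(a,b)\ne k(a)$ since $A$ is a front, and $k$ omits $-k(\bar a)$ by pointedness at $\bar a$.

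(ii) Since $G(a,b)\neq k(a)$, normalized linear interpolation deforms $G$ to $(a,b)\mapsto-k(a)$. This map omits a point, so it is homotopic to a constant $e$. Let $G_s$, $0\le s\le1$, be a homotopy from $G$ to $e$. Put $\gamma_{a,b}(s):=G_s(a,b)$ for $s\ge0$ and $\gamma_{a,b}(s):=-G_{-s}(b,a)$ for $s\le0$. The two formulas agree at $s=0$, and (1) follows. □

**Theorem 3.1 (two or three objectives).** *Let the standing assumptions hold with $n\le3$. Suppose that either $A$ is a polyhedron or $\mathcal D(a)$ is solid for every $a\in A$. Then $A$ embeds in $\mathbb R^{n-1}$.*

*Proof* *Step 1: a polyhedron $A$ with an escape field embeds in $\mathbb R^{n-1}$.* We exclude the subspaces listed in Lemma 2.2.

There is no continuous $\phi:S^{n-1}\to A$ with $\phi(\xi)\ne\phi(-\xi)$ for all $\xi$. Otherwise $\xi\mapsto G(\phi(\xi),\phi(-\xi))$ would be an odd null-homotopic self-map of $S^{n-1}$, contrary to Borsuk's theorem. This excludes $S^{n-1}$. It also excludes $U_n$, because the map
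$$\phi(x,t):=\big(\min\{1,(1-2t)^+\}\,x,\ (2t-1)^+\big),\qquad(x,t)\in S^{n-1},$$
takes values in $U_n$ and separates antipodal points.

Let $n=3$, and suppose that $A$ contains $K_5$ or $K_{3,3}$. The deleted join of either graph is a 3-sphere with a free involution [18, Chap. 5]. It consists of the formal sums $\frac{1+s}2a\oplus\frac{1-s}2b$ with $a,b$ in disjoint simplices and $|s|\le1$, and the involution exchanges the summands. Sending this sum to $\gamma_{a,b}(s)$ gives a continuous map to $S^2$, which is equivariant by (1). This contradicts the Borsuk–Ulam theorem.

*Step 2: if the cones are solid, then $A$ lies in a polyhedron with an escape field.* By lower semicontinuity and convexity, the set $\{(a,u):u\in\operatorname{int}\mathcal D(a)\}$ is open in $A\times\mathbb R^n$. A partition of unity therefore gives an escape field with $k(a)\in\operatorname{int}\mathcal D(a)$. By compactness, there is $\varepsilon>0$ such that
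$$\|G(a,b)-k(a)\|\ge\varepsilon\quad\text{on }\widetilde A.\tag{2}$$
Extend $k$ to a continuous nonsurjective map from a neighborhood of $A$ to $S^{n-1}$.

Let $0<\eta\le\varepsilon/2$. Cover $A$ by the interiors of finitely many closed balls $B_i$ on each of which $k$ is within $\eta$ of a unit vector $u_i$. Apply (2) to both orders of a pair of distinct points $a,b\in A\cap B_i$. This gives $\|G(a,b)\pm u_i\|\ge\varepsilon/2$. Hence $A\cap B_i$ lies in the graph of an $L$-Lipschitz function $\lambda_i$ on $u_i^\perp$, where $L$ depends only on $\varepsilon$. We may thus assume that $8(1+L)\eta\le1$. The function
$$g_i(y):=\langle u_i,y\rangle-\lambda_i\big(y-\langle u_i,y\rangle u_i\big)$$
vanishes on $A\cap B_i$. It satisfies $g_i(y+sv)-g_i(y)\ge3s/4$ whenever $s\ge0$ and $\|v-u_i\|\le2\eta$.

Choose smooth functions $\chi_i\ge0$, supported in $\operatorname{int}B_i$, whose sum is $1$ near $A$. Put $g:=\sum\chi_ig_i$, so that $g=0$ on $A$. Let $\operatorname{dist}(y,A)\le\rho$, $0\le s\le\rho$ and $\|v-k(y)\|\le\eta$. Then
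$$g(y+sv)-g(y)=\sum_i\chi_i(y)\big[g_i(y+sv)-g_i(y)\big]+\sum_i\big[\chi_i(y+sv)-\chi_i(y)\big]g_i(y+sv).$$
For small $\rho$, the first sum is at least $3s/4$. In each nonzero term of the second sum, $y+sv$ is within $O(\rho)$ of $A\cap B_i$, so this sum is $O(\rho s)$. Fix $\rho>0$ so small that $g(y+sv)-g(y)\ge s/2$.

It follows that $S:=\{y:g(y)=0,\ \operatorname{dist}(y,A)<\rho\}$ is locally the graph of a continuous function. It also follows that $G(a,b)\ne k(a)$ for $a,b\in S$ with $0<\|a-b\|\le\rho$. By (2) and continuity, the same holds for $\|a-b\|\ge\rho$ when $a$ and $b$ are close enough to $A$.

Finally, $S$ is a manifold of dimension at most two, so it is triangulable. Hence $A$ has arbitrarily small polyhedral neighborhoods in $S$. On a small one $k$ is an escape field, and Step 1 applies. □

**Theorem 3.2 (fronts of small dimension).** *Let the standing assumptions hold. If $A$ is a polyhedron of dimension $m$ and $2n\ge3m+5$, then $A$ embeds in $\mathbb R^{n-1}$.*

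*Proof* The case $m=0$ is trivial. Let $m\ge1$ and $q:=n-2$. Then $q\ge m+1$, so $2m\le2q-1$. We use the equivariant desuspension argument of Conner and Floyd [19].

Let $P$ be the space of paths $[-1,1]\to S^{q+1}$ from $-e$ to $e$, with the involution $\gamma\mapsto-\gamma(-\,\cdot)$. The meridians
$$s\mapsto\cos(\pi s/2)\,u+\sin(\pi s/2)\,e,\qquad u\perp e,\ \|u\|=1,$$
form a copy of $S^q$ in $P$ on which the involution is antipodal. By Freudenthal's suspension theorem, $\pi_i(P,S^q)=0$ for $i\le2q-1$.

By (1), $(a,b)\mapsto\gamma_{a,b}$ is an equivariant map $\widetilde A\to P$. Restrict it to the union of the products of disjoint simplices. This is a cell complex of dimension at most $2m$, and the involution permutes its cells freely. By induction on the skeleta, deform the map into $S^q$ on one cell of each pair, and use equivariance on the other. We obtain an equivariant map $\widetilde A\to S^{n-2}$. Lemma 2.1 with $N=n-1$ now applies. □

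**Example 3.1** The sphere $A=S^{n-1}$ does not embed in $\mathbb R^{n-1}$. It is a front w.r.t. the continuous structure $\mathcal D(a)=\mathbb R_+a$, so pointedness over $A$ cannot be dropped from Theorem 3.1. It is also a front if $\mathcal D(a)$ is any tangent ray whose first nonzero coordinate is positive. That structure is pointed at every point over $A$, so lower semicontinuity cannot be dropped either.

## 4 Fronts That Are Not Homeomorphic to Pareto Fronts

Put $N:=n-1$. All the examples use structures of the form
$$\mathcal D_{v,\varepsilon}(y):=\{(\xi,t)\in\mathbb R^N\times\mathbb R:\|\xi-t\,v(y)\|\le\varepsilon t\},\tag{3}$$
where $v:\mathbb R^n\to\mathbb R^N$ is a polynomial map and $\varepsilon>0$. These cones are closed, convex and solid, and they vary continuously. Each of their nonzero elements has $t>0$. Hence the structure is pointed at every point over $\mathbb R^n$, and its domination relation has no cycles.

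For $C\subseteq X_0\cap X_1$, let $X_0\cup_CX_1$ be the disjoint union of $X_0$ and $X_1$ with the two copies of $C$ identified. Other common points of $X_0$ and $X_1$ are not identified.

**Proposition 4.1 (fronts with two sheets).** *Let $X_0,X_1\subset\mathbb R^N$ and $\emptyset\ne C\subseteq X_0\cap X_1$ be compact semialgebraic sets. Suppose that there is a continuous map $p:X_0\to\mathbb R^N$ such that*

(a) *$p$ is the identity on a neighborhood of $C$ in $X_0$;*

(b) *$p(w)\notin X_1$ and $[w,p(w)]\cap C=\emptyset$ for every $w\in X_0\setminus C$.*

*Then $X_0\cup_CX_1$ is homeomorphic to a front in $\mathbb R^n$ w.r.t. a structure of the form* (3). *The homeomorphism is semialgebraic on $X_0$ and on $X_1$.*

*Proof* Let $Z$ be the closure of $\{w\in X_0:p(w)\ne w\}$. By (a) and (b), the union of the segments $[w,p(w)]$, $w\in Z$, is compact and misses $C$. Choose $\delta>0$ so that all its points have distance at least $3\delta$ from $C$. Define
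$$h(w):=-\min\{1,(\operatorname{dist}(w,C)/\delta-1)^+\},$$
$$A:=\{(w,h(w)):w\in X_0\}\cup(X_1\times\{0\}).$$
We call the two parts of $A$ the lower and the upper sheet. If $w\in X_0\cap X_1$ and $h(w)=0$, then $p(w)=w$, so $w\in C$ by (b). Thus the sheets meet exactly in $C\times\{0\}$, and $A\cong X_0\cup_CX_1$.

Define a continuous map $v_0:A\to\mathbb R^N$ by $v_0(w,h(w)):=p(w)-w$ on the lower sheet and $v_0:=0$ on the upper sheet. We claim that
$$a+t\,(v_0(a),1)\notin A\quad\text{for all }a\in A,\ t>0.\tag{4}$$
This is clear on the upper sheet, since $A$ has no points of positive height. Let $a=(w,h(w))$.

- If $w\notin Z$, the ray is vertical and misses the lower sheet. It could meet the upper sheet only if $w\in X_1\setminus C$, which (b) forbids.
- If $w\in Z$, then $h=-1$ on $[w,p(w)]$. So the ray misses the lower sheet for $0<t\le1$. It reaches height $0$ at $(p(w),0)$, which is not in the upper sheet.

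Next we show that $A$ is a front w.r.t. the cones (3) formed with $v_0$ and some aperture $2\varepsilon>0$. Otherwise there are $a_j\in A$, $t_j>0$ and $\xi_j\to0$ with
$$b_j:=a_j+t_j\,(v_0(a_j)+\xi_j,1)\in A.$$
By compactness and (4), we may assume that $t_j\to0$ and that $a_j,b_j\to a\in A$. Suppose that $a$ is outside the lower sheet, or is a point of the lower sheet over $C\cup Z$. Then $A$ lies in a horizontal hyperplane near $a$, which contradicts $t_j>0$. In the remaining case, $v_0=0$ near $a$, and $A$ lies in the graph of $h$ near $a$. Then $t_j\le t_j\|\xi_j\|/\delta$, which is impossible for large $j$.

Finally, choose a polynomial map $v$ with $\|v-v_0\|\le\varepsilon$ on $A$. Then $A$ is a front w.r.t. $\mathcal D_{v,\varepsilon}$. □

**Theorem 4.1 (four objectives).** *For $m=2$ and $m=3$ there is an $m$-dimensional semialgebraic front in $\mathbb R^4$, w.r.t. a structure of the form* (3), *that does not embed in $\mathbb R^3$. For $m=3$ it can be chosen to be a connected manifold with boundary.*

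*Proof* *Step 1: two perforated walls.* Let $R\ge3$ be an integer, and consider the solid torus $H:=[-R,R]^2\times(\mathbb R/4R\mathbb Z)$ with coordinates $(x,y,z)$. It contains the crossing walls
$$W_0:=\{|y|\le\tfrac14\},\qquad W_1:=\{|x|\le\tfrac14\},$$
and, for $j=0,\dots,R-1$, the boxes
$$Q_{0j}:=[-2,2]^2\times[4j+\tfrac12,4j+\tfrac72],\qquad Q_{1j}:=[-1,1]^2\times[4j-1,4j+1].$$

Through each box we bore a PL tunnel knotted as a trefoil, which meets the boundary of the box only in its two end discs. In $Q_{0j}$, these discs lie inside the faces $y=\pm2$. In $Q_{1j}$, they are the squares
$$\{\pm1\}\times[-\tfrac34,\tfrac34]\times[4j-\tfrac34,4j+\tfrac34].$$
The closure $E_{ij}$ of what remains of $Q_{ij}$ is a trefoil exterior. For $i=0,1$, put
$$W_i':=\operatorname{cl}\Big(W_i\setminus\bigcup_jQ_{ij}\Big),\qquad M_i:=W_i'\cup\bigcup_jE_{ij}.$$
The intersection $W_i'\cap E_{ij}$ is an annulus whose core is a meridian of the knot.

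*Step 2: moving $M_0$ off $M_1$.* The core of the annulus $W_0'\cap E_{0j}$ generates $H_1(E_{0j};\mathbb Z)$. Hence there is a map from $E_{0j}$ to this annulus whose restriction to the annulus is homotopic to the identity. By homotopy extension, there is a retraction. Together, these retractions give a retraction $p_1:M_0\to W_0'$.

The set $M_1$ lies in $\{|x|\le1\}$, and $W_0'\cap\{|x|\le1\}$ is the union of the bars
$$[-1,1]\times[-\tfrac14,\tfrac14]\times[4j-\tfrac12,4j+\tfrac12].$$
The two ends of the $j$th bar lie in $Q_{1j}\setminus E_{1j}$. This set misses $M_1$ and is homeomorphic to the product of an open disc and a closed interval. So the identity on the two ends extends to a continuous map of the bar into this set. Extending by the identity gives a map $p_2:W_0'\to H\setminus M_1$.

The map $p:=p_2\circ p_1$ sends $M_0$ into $H\setminus M_1$. It is the identity outside $\{|x|,|y|\le2\}$, keeps the other points in that set, and moves every point by at most $10$.

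*Step 3: the front.* Fix a PL homeomorphism $\Phi$ of $[-1,1]^2\times(\mathbb R/4\mathbb Z)$ onto a regular neighborhood of a trefoil in $\mathbb R^3$. Let $E\subset S^3=\mathbb R^3\cup\{\infty\}$ be the exterior of this neighborhood. Choose $\Phi$ untwisted, so that the circles $\{(x,y)\}\times(\mathbb R/4\mathbb Z)$ on the boundary are null-homologous in $E$. Identify $H$ with the neighborhood by $w\mapsto\Phi(w/R)$. Let $E^\circ$ be the intersection of $E$ with a cube that contains $H$ in its interior.

Take
$$X_0:=M_0,\qquad X_1:=E^\circ\cup M_1,\qquad C:=M_0\cap\partial H.$$
Condition (a) holds, and $p(X_0\setminus C)$ misses $X_1$. As $R\to\infty$, the points moved by $p$ approach the core of $H$, and their displacements in $\mathbb R^3$ tend to zero uniformly. So (b) holds for large $R$.

By Proposition 4.1, $M^\circ:=X_0\cup_CX_1$ is homeomorphic to a semialgebraic front. It is a compact connected PL 3-manifold. It consists of $E^\circ$ and *disjoint* copies of $M_0$ and $M_1$, attached to $\partial E$ along four parallel annuli. The annuli of $M_0$ and $M_1$ alternate around the torus $\partial E$.

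*Step 4: $M^\circ$ does not PL embed in $S^3$.* Suppose that it does. By Lemma 2.3(i), we can fill in the boundary sphere of the cube. We then have $E$, $M_0$ and $M_1$ in $S^3$, with $M_0$ and $M_1$ disjoint and contained in the solid torus $V:=\operatorname{cl}(S^3\setminus E)$.

The four center circles of the attaching annuli are null-homologous in $E$. By the Mayer–Vietoris sequence, each generates $H_1(V;\mathbb Z)$. Hence $V$ has a meridian disc $\Delta$ whose boundary crosses each of them exactly once.

By Lemma 2.3(ii), applied to $E$ and all the $E_{ij}$, the sets $E_{ij}$ lie in disjoint balls in the interior of $V$. An isotopy fixing $\partial V$ moves $\Delta$ off these balls.

Consider the copies in $V$ of the middle surfaces
$$P_0:=W_0'\cap\{y=0\},\qquad P_1:=W_1'\cap\{x=0\}.$$
The boundary of $P_i$ consists of two of the center circles and of curves in the sets $E_{ij}$. In general position, $\Delta\cap P_i$ is therefore a compact 1-manifold with exactly two endpoints, so it contains an arc joining them. The endpoints of the two arcs alternate on $\partial\Delta$, and hence the arcs meet. This contradicts $P_0\cap P_1=\emptyset$.

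*Step 5: conclusion.* A special spine of $M^\circ$ corresponds to a 2-dimensional semialgebraic subset of the front, and this subset is itself a front. By Step 4 and Lemma 2.3(iii)–(iv), it does not embed in $\mathbb R^3$. Hence neither does $M^\circ$. □

**Theorem 4.2 (five or more objectives).** *Let $n\ge5$, $m\le n-1$ and $2n<3m+5$. Then there is an $m$-dimensional semialgebraic front in $\mathbb R^n$, w.r.t. a structure of the form* (3), *that does not embed in $\mathbb R^{n-1}$.*

*Proof* Put $r:=\lceil(2N-2)/3\rceil$ and $l:=N-1-r$. Then $l\ge1$, $2l\le r$ and $r\le m\le N$. It suffices to treat $m=r$, because a distant $m$-simplex can be added to the set $X_1$ below.

*Step 1: the configuration.* Let $F$ be the complex of Lemma 2.4. Realize $\sigma$ and $\tau$ as simplices with barycenter $0$ in the two factors of $\mathbb R^{r+1}\times\mathbb R^{l+1}$. Radial projection places $F$ in $S^N$, with $\Sigma$ and $\Lambda$ the unit spheres of the factors.

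Project stereographically from an interior point of an $r$-simplex of $\Sigma$. Since $\dim F=r$, this point is not in $F':=\operatorname{cl}(F\setminus\Sigma)$. So $\Sigma$ becomes an $r$-dimensional subspace together with $\infty$, the set $F'$ becomes compact semialgebraic, and $\Lambda$ becomes the unit sphere of the orthogonal complement.

Write the points of $\mathbb R^N$ as $(x,y,z)\in\mathbb R^{l+1}\times\mathbb R^{l+1}\times\mathbb R^{r-l-1}$, and fix a unit vector $e\in\mathbb R^{l+1}$. Applying similarities, we obtain two copies $F,\bar F$ with
$$\Sigma=\{x=0\}\cup\{\infty\},\qquad\Lambda=\{\|x\|=\rho,\ y=e,\ z=0\},$$
$$\bar\Sigma=\{y=0\}\cup\{\infty\},\qquad\bar\Lambda=\{x=e,\ \|y\|=\rho,\ z=0\}.$$
Here $\rho>0$ is so small that $F'$ and $\bar F'$ lie within $1/10$ of $(0,e,0)$ and $(e,0,0)$, respectively.

Let $O$ be the closed ball with center $(e,e,0)$ and radius $6/5$. Its interior contains $F'\cup\bar F'$, and $O$ misses $F\cap\bar F=\Sigma\cap\bar\Sigma$. Put
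$$T:=\{\|x\|=\|y\|=1,\ z=0\}\cong S^l\times S^l,$$
$$K:=T\cup\{\rho\le\|x\|\le1,\ y=e,\ z=0\}\cup\{x=e,\ \rho\le\|y\|\le1,\ z=0\}.$$
The set $K$ has dimension at most $r$ and misses $\Sigma\cup\bar\Sigma$. In $K$, the spheres $\Lambda$ and $\bar\Lambda$ are homologous to the factors $\mu:=T\cap\{y=e\}$ and $\bar\mu:=T\cap\{x=e\}$ of $T$.

*Step 2: the front.* Apply a Möbius transformation that sends a point of $\operatorname{int}O\setminus(F\cup\bar F\cup K)$ to $\infty$, and keep the notation. The closed complement of $O$ becomes a round ball $B\subset\mathbb R^N$. The sphere $\partial B$ cuts each of $\Sigma,\bar\Sigma$ into an inner and an outer disc, and the two outer discs are disjoint.

Let $X_0\subset B$ be the image of the two outer discs under inversion in $\partial B$. Put
$$C:=X_0\cap\partial B,\qquad X_1:=\big((F\cup\bar F)\setminus\operatorname{int}B\big)\cup K.$$
Let $p_0$ map each disc of $X_0$ homeomorphically onto the corresponding inner disc, fixing its boundary. Then $p_0(X_0)$ misses $K$. Since $C$ also misses $K$, the segments $[w,p_0(w)]$ miss $K$ for $w$ in a neighborhood of $C$.

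Take a continuous $\chi:X_0\to[0,1]$ that is supported in this neighborhood and equals $1$ near $C$. Put
$$p(w):=\chi(w)w+(1-\chi(w))p_0(w).$$
For $w\notin C$, we have $[w,p(w)]\subset\operatorname{int}B$ and $p(w)\notin K$. Thus (a) and (b) hold, and $A:=X_0\cup_CX_1$ is homeomorphic to an $r$-dimensional semialgebraic front.

In $A$, the discs of $X_0$ replace the inner discs. So $A$ contains *disjoint* copies $F^*,\bar F^*$ of $F$. They contain $\Lambda$ and $\bar\Lambda$, respectively, and their $r$-spheres $\Sigma^*,\bar\Sigma^*$ miss $K$.

*Step 3: $A$ does not embed in $\mathbb R^N$.* Suppose that $A\subset\mathbb R^N\subset S^N$, and use coefficients in $\mathbb Z_2$. By Alexander duality, linking with $\Sigma^*$ and with $\bar\Sigma^*$ defines classes
$$\alpha\in H^l(S^N\setminus\Sigma^*),\qquad\bar\alpha\in H^l(S^N\setminus\bar\Sigma^*).$$
Lemma 2.4 gives $\alpha(\mu)=\alpha(\Lambda)=1$. Since $\Lambda$ bounds in $F^*$, which misses $\bar\Sigma^*$, we have $\bar\alpha(\mu)=\bar\alpha(\Lambda)=0$. Likewise, $\bar\alpha(\bar\mu)=1$ and $\alpha(\bar\mu)=0$. Hence $\alpha\smile\bar\alpha$ restricts to a nonzero class on $T$. But this product belongs to
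$$H^{2l}\big(S^N\setminus(\Sigma^*\cup\bar\Sigma^*)\big)\cong\widetilde H_{r-l}(\Sigma^*\sqcup\bar\Sigma^*),$$
which is zero because $0<r-l<r$. This is a contradiction. □

Proposition 2.1 and the four theorems together answer the question of Section 1 for polyhedra.

**Corollary 4.1 (fronts, case 2).** *Let $n\ge2$ and $0\le m\le n-1$. The following are equivalent:*

(i) *Every $m$-dimensional polyhedron that is a front in $\mathbb R^n$ under the standing assumptions is homeomorphic to a Pareto front in $\mathbb R^n$.*

(ii) *Every $m$-dimensional semialgebraic front in $\mathbb R^n$ w.r.t. a structure of the form* (3) *is homeomorphic to a Pareto front in $\mathbb R^n$.*

(iii) *$n\le3$ or $2n\ge3m+5$.*

**Remark 4.1** Each counterexample $A$ is the entire nondominated set of a compact semialgebraic set that is the closure of its interior. Indeed, let $A$ be a front w.r.t. $\mathcal D_{v,\varepsilon}$, put $\mathcal D:=\mathcal D_{v,\varepsilon/2}$, and consider
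$$A^+:=\{a+d:a\in A,\ d\in\mathcal D(a),\ d_n\le\rho\}.$$
Every point of $A^+\setminus A$ is dominated. For small $\rho>0$ and $y=a+d\in A^+$, continuity of $v$ gives $y+\mathcal D(y)\subseteq a+\mathcal D_{v,\varepsilon}(a)$. So $y+\mathcal D(y)$ can meet $A$ only at $a$, and only when $d=0$. Hence every point of $A$ is nondominated in $A^+$.

**Remark 4.2 (relation to earlier work).** (1) By Proposition 2.1, no change of objectives that is continuous and injective on one of these fronts can bring it into case 1 with $n$ objectives. The obstruction is global, since the cones (3) have a common direction near every point.

(2) The polyhedra in Theorem 4.2 are variants of those of Segal and Spież [7], Freedman, Krushkal and Teichner [8], and Segal, Skopenkov and Spież [9]. The obstruction to embedding them is theirs, and its formulation with a torus appears in [20]. What is new is their realization as fronts.

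(3) The known counterexamples to the criterion of Lemma 2.1 in $\mathbb R^3$ are homology balls and their special spines [10]. We do not know whether those are fronts. We borrow from [10] the passage to a special spine, but we have not found the manifold of Theorem 4.1 in the literature.

## 5 Conclusions

Under the standing assumptions, dropping the common direction produces polyhedral fronts of a new topological type exactly when $n\ge4$ and $2n<3m+5$. They occur even for solid polynomial structures with an acyclic domination relation. Such fronts admit no continuous injective description by $n-1$ real parameters. By Proposition 2.1, each is homeomorphic to a Pareto front with $n+1$ objectives, and no smaller number suffices.

We have not settled the case $n\le3$ when the cones are not solid and the front is not a polyhedron.
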